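\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\DeclareMathOperator{\ecc}{ecc}
\newcommand{\age}{\mathit{age}}

\title{Exact Round Bounds for the Radius of Low-Diameter Networks,\\
With or Without Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the exact number of rounds needed for all nodes of a
synchronous network, with variable start times, to learn its radius $R$.
In a network with $n$ nodes and diameter $D$, the algorithm of Almeida,
Baquero and Cunha takes up to $2D+2R$ rounds, using messages of $O(n\log n)$
bits. We show that, for $4\le D\le 2R-2$, the same resources allow
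$D+2\min\{R,D-1\}$ rounds. Our main result is that, in this range, no further
round can be saved when $D=o(\log n/\log\log n)$ and $n$ is large. This holds
even for randomized algorithms that err with probability $1/3$ and use
messages of $n^{3/2-\varepsilon}$ bits. With messages of $O(n\log n)$ bits,
the leading constants remain optimal on networks of diameter as large as
$n^{1/5-\varepsilon}$. The proof extracts the answers to many instances of
multiparty set disjointness from the messages of a single execution.
\end{abstract}

\section{Introduction}

This paper gives matching upper and lower bounds on the time needed to
compute the radius $R$ in all nodes of a network of small diameter $D$. The
radius is what a node compares with its own eccentricity to find out whether
it is a center, and hence a good choice of coordinator.

We work in the setting of Almeida, Baquero and Cunha~\cite{ABC}. Rounds are
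synchronous, nodes may start at different times, and a link carries
$O(n\log n)$ bits per round, where $n$ is the number of nodes. In this
setting $O(D)$ rounds are easy to achieve, and the question is the exact
count.

The textbook method~\cite{Lynch} builds a breadth first search (BFS) tree at
every node and takes up to $4D+2$ rounds. By overlapping its phases,
\cite{ABC} obtains the eccentricities in $2D+2$ rounds, the diameter in
$3D+1$ and the radius in $2D+2R$. The last figure can still be $4D$. With
unrestricted messages, $2D+2$ rounds suffice for everything, since nodes can
collect the topology. A lower bound above $2D+2$ must therefore use the
bandwidth. However, the usual arguments of this kind~\cite{FHW,ACK} give at
most about $n/B$ rounds for bandwidth $B$, which is vacuous here.

We show that the right answer is
\[
T^*(D,R)=D+2\min\{R,D-1\},
\]
that is, $D+2R$ if $R<D$ and $3D-2$ if $R=D$. In detail, for every fixed
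$\varepsilon>0$ and large $n$:

\begin{itemize}
\item a deterministic algorithm with bandwidth $O(n\log n)$ computes the
radius of any network in $\max\{T^*,2D+2\}$ rounds, which equals $T^*$ when
$4\le D\le 2R-2$ (Corollary~\ref{cor:upper});
\item for all such $D$ and $R$ with $D=o(\log n/\log\log n)$, no randomized
algorithm with bandwidth $n^{3/2-\varepsilon}$, and no deterministic one with
bandwidth $n^{2-\varepsilon}$, computes it in $T^*-1$ rounds
(Theorem~\ref{thm:exact}); and
\item with bandwidth $O(n\log n)$, no randomized algorithm improves on $D+2R$
by a constant factor, even on networks of diameter as large as
$n^{1/5-\varepsilon}$ (Corollary~\ref{cor:large}).
\end{itemize}

The algorithm is a small change to that of~\cite{ABC}. The main contribution
is the randomized lower bound. We build a network in which every node that
could report to an observer in time has missed one part of the topology. This
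leads to set disjointness in the number-on-the-forehead model. A direct
reduction gives one instance on about $n^2$ elements, for which the
randomized bound of Sherstov~\cite{Sherstov} is $\Omega(n)$ bits, less than a
single message. We get past this by adding a \emph{selector}, a remote link
that decides which of about $n$ candidates can be the center. The messages
that matter are sent before the selector is known, so they must serve every
candidate. They thus solve about $n$ instances of size about $n$, which takes
$\Omega(n^{3/2})$ bits.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} gives the
algorithm, with example runs and its analysis, and Section~\ref{sec:lower}
proves the lower bounds. Earlier work is reviewed in
Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{Network Model and Notation}
\label{sec:model}

A network is a simple, connected, undirected and unweighted graph $G=(V,E)$
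with $n\ge2$ nodes, which have distinct identifiers of $O(\log n)$ bits. We
write $d(i,j)$ for distance and $\ecc(i)=\max_j d(i,j)$. The diameter $D$ and
the radius $R$ are the largest and smallest eccentricities, so
$R\le D\le 2R$. A \emph{center} is a node of eccentricity $R$. An
\emph{$(n,D,R)$-network} is a network with these three parameters.

In a round, each active node sends at most $B\ge1$ bits on each of its links,
and then updates its state from what it received. A node $v$ is silent until
it is woken, by the environment or by a message, in some round $w(v)$. It can
first send in round $w(v)+1$. The first activation is in round $0$. Nodes do
not initially know the identifiers of their neighbors. An output is final and
is recorded in the state, but a node may go on relaying messages after it.

Our algorithm needs no knowledge other than the node's own identifier, and
sends the same message to all neighbors. The lower bounds allow more. Nodes
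may know $n$, $D$, their degree and the round number, may use numbered ports
to send different messages to different neighbors, and may share a random
string. Memory and local computation are unrestricted.

An algorithm \emph{computes the radius of $(n,D,R)$-networks in $T$ rounds}
if two conditions hold for every node and all start times. On every $n$-node
network of diameter $D$, the node outputs a wrong radius with probability at
most $1/3$. On every $(n,D,R)$-network, it has output $R$ by the end of round
$T$ with probability at least $2/3$.

\section{Algorithm}
\label{sec:alg}

Figure~\ref{fig:alg} shows the algorithm. Steps 1--3 are the flooding
procedure of~\cite{ABC}: every identifier spreads with a hop count, and $c_i$
counts the rounds since node $i$ last saw a new one.

\begin{figure}[ht]
\hrule\medskip
\textbf{State of node $i$:} $I_i=\emptyset$, $e_i=0$, $c_i=0$,
$\age_i=\infty$, $(k_i,r_i)=(0,\infty)$.

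\smallskip
\textbf{In round $w(i)$ and every later round,} with $M$ the set of tuples
received:
\begin{enumerate}\itemsep0pt
\item $U\gets\{(j,h+1):\langle\textsc{bfs},j,h\rangle\in M,\ j\notin I_i\}$;
in round $w(i)$, add $(i,0)$ to $U$.
\item $I_i\gets I_i\cup\{j:(j,h)\in U\}$ and
$e_i\gets\max(\{e_i\}\cup\{h:(j,h)\in U\})$.
\item If $U=\emptyset$ then $c_i\gets c_i+1$, else $c_i\gets0$.
\item $\age_i\gets\min(\{\age_i+1\}\cup\{h:(j,h)\in U\})$.
\item $(k_i,r_i)\gets$ the best of $(k_i,r_i)$, $(|I_i|,e_i)$ and all $(k,r)$
with $\langle\textsc{ball},k,r\rangle\in M$.
\item If $c_i\ge2$, $k_i=|I_i|$ and $\age_i\ge2r_i-2$, output $r_i$.
\item In the next round, send $\langle\textsc{bfs},j,h\rangle$ for each
$(j,h)\in U$, and also $\langle\textsc{ball},k_i,r_i\rangle$ if step 5 changed
the pair.
\end{enumerate}
\hrule
\caption{Algorithm. Of two pairs $(k,r)$, the better has the larger $k$ or,
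if these are equal, the smaller $r$.}
\label{fig:alg}
\end{figure}

There are two changes. First, a node does not wait until it is sure of its
eccentricity. It announces at once that it has found $k$ nodes within
distance $r$, and leaves it to the receivers to check whether $k=n$. Second,
the waiting period is measured from the last activation in the network, and
no longer from the last arrival of an identifier. The hop counts already
reveal how long ago each node woke, and $\age_i$ keeps the smallest such
value.

A node sends $O(D)$ \textsc{ball} tuples of $O(\log n)$ bits. Hence the
bandwidth and the space per node remain $O(n\log n)$ bits, and the total
communication remains $O(n|E|\log n)$ bits.

\subsection{Example Runs}

Take a ring of 20 nodes, so that $D=R=10$, and wake only node 0. The opposite
node wakes in round 10, and its identifier reaches node 0 in round 20. The
criterion $c_i\ge2r_i$ of~\cite{ABC} is met at node 0 in round 40. In our
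algorithm $\age_0$ is already 10 after round 20, and node 0 outputs in
round 28.

On a path of 11 nodes woken at one end, the middle node forms the pair
$(11,5)$ in round 15. The pair reaches the starting node in round 20,
together with the last identifier. That node outputs in round 22, where the
earlier criterion waits until round 30.

\subsection{Local Convergence Criterion}

We write $I_i(t)$ for the value of $I_i$ after round $t$, and similarly for
the other variables. Let $W=\max_v w(v)$. Every node wakes its neighbors, so
$w$ differs by at most 1 across a link, and $W\le D$. By induction on
distance, the identifier $j$ enters $I_i$ in round $w(j)+d(i,j)$, with hop
count $d(i,j)$. For an active node $i$ it follows that
\begin{equation}\label{eq:inv}
e_i(t)=\max_{j\in I_i(t)}d(i,j),\qquad
\age_i(t)=t-\max_{j\in I_i(t)}w(j).
\end{equation}

\begin{lemma}[\cite{ABC}]\label{lem:quiet}
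If $c_i(t)\ge2$, then $I_i(t)=V$. If $t\ge W+\ecc(i)+2$, then $c_i(t)\ge2$.
\end{lemma}
\begin{proof}
The arrival round $f(j)=w(j)+d(i,j)$ differs by at most 2 across a link. If
$c_i(t)\ge2$, then $f(i)\le t-2$ and $f$ takes neither of the values $t-1$
and $t$. By connectivity, $f\le t-2$ everywhere. The second claim follows
from $f\le W+\ecc(i)$.
\end{proof}

\begin{lemma}\label{lem:pair}
If $k_i(t)=n$, then $r_i(t)\ge R$. If $v$ is a center and
$t\ge W+R+d(v,i)$, then $(k_i(t),r_i(t))=(n,R)$.
\end{lemma}
\begin{proof}
A pair with first entry $n$ originates at a node $j$ with $I_j=V$, so its
second entry is $\ecc(j)$. Thus no pair is better than $(n,R)$. The center
$v$ holds $(n,R)$ after round $W+R$, and the best pair advances one hop per
round.
\end{proof}

\begin{theorem}[radius convergence]
Every value output by the algorithm equals $R$.
\end{theorem}
\begin{proof}
Suppose that the test of step 6 succeeds at node $i$ in round $t$. By
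Lemma~\ref{lem:quiet}, $I_i(t)=V$. Hence $k_i(t)=n$, $r_i(t)\ge R$ and
$\age_i(t)=t-W$. If $r_i(t)\ge R+1$, the test gives $t\ge W+2R$. A center is
within distance $R$ of $i$, so Lemma~\ref{lem:pair} gives $r_i(t)=R$, a
contradiction.
\end{proof}

\subsection{Convergence Bounds and Termination}

\begin{proposition}[radius bound]
A node $i$ at distance $\delta$ from the nearest center outputs by round
$W+\max\{\ecc(i)+2,\ R+\delta,\ 2R-2\}$.
\end{proposition}
\begin{proof}
After that round we have $c_i\ge2$ and $|I_i|=n$ by Lemma~\ref{lem:quiet},
$(k_i,r_i)=(n,R)$ by Lemma~\ref{lem:pair}, and $\age_i\ge2R-2$
by~\eqref{eq:inv}.
\end{proof}

We always have $\delta\le R$, and $\delta=0$ when $R=D$. This gives the
global bound.

\begin{corollary}\label{cor:upper}
All nodes output the radius within $\max\{T^*(D,R),2D+2\}$ rounds, and hence
within $T^*(D,R)$ rounds if $4\le D\le2R-2$.
\end{corollary}

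No set $I_i$ and no pair changes after round $W+2R$, so nothing is sent after
round $W+2R+1$. A node that has output can therefore halt once
$\age_i\ge2r_i+1$. Running the diameter computation of~\cite{ABC} alongside
gives eccentricity, diameter and radius within $3D+1$ rounds.

\section{Lower Bound}
\label{sec:lower}

We first state what we need from communication complexity, and give a general
way of turning a fast algorithm into a short protocol. We then construct the
networks to which it applies.

\subsection{The Communication Problem}

In the number-on-the-forehead model~\cite{CFL} there are $k\ge2$ players and
$k$ inputs, and player $j$ sees every input except the $j$-th. The players
write on a common board, and the cost is the worst-case number of bits
written. In \emph{disjointness} the inputs are subsets of a universe, and the
players must decide whether the intersection of all $k$ is empty.

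We use two published results. Part (a) is a special case of Sherstov's direct
product theorem, and also follows from his XOR lemma. Part (b) is due to Rao
and Yehudayoff. The implied constants are absolute.

\begin{theorem}[\cite{Sherstov,RY}]\label{thm:nof}
\leavevmode
\begin{enumerate}
\item[(a)] A protocol with shared randomness that, on every input, correctly
answers all of $\ell$ disjointness instances on universes of size $N$ with
probability at least $2/3$ has cost $\Omega(\ell\sqrt N/(k2^k))$.
\item[(b)] A deterministic protocol for one instance on a universe of size
$N$ has cost $\Omega(N/4^k)$.
\end{enumerate}
\end{theorem}

Our inputs are $N\times N$ Boolean matrices $X=(X^1,\dots,X^k)$. Row $u$ is
\emph{covered} if for every column $v$ there is a $j$ with $X^j_{uv}=1$.
Equivalently, the $k$ sets $\{v:X^j_{uv}=0\}$ have empty intersection. Listing
the covered rows thus solves $N$ instances of size $N$. It also tells whether
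all rows are covered, which is one instance of size $N^2$.

\begin{corollary}\label{cor:rows}
Listing the covered rows costs $\Omega(N^{3/2}/(k2^k))$ bits with success
probability $2/3$, and $\Omega(N^2/4^k)$ bits deterministically.
\end{corollary}

\subsection{From Algorithms to Protocols}

\begin{definition}
A \emph{family} consists of networks $G(X,\alpha)$, indexed by $X$ as above
and by a \emph{selector} $\alpha\in\{1,\dots,N\}$, with the same nodes and
identifiers. Each link is either \emph{fixed}, and present in all of them, or
\emph{optional}, with a type in $\{0,\dots,k\}$, such that:
\begin{itemize}\itemsep0pt
\item the links of type $j\ge1$ form a bipartite graph, between two fixed sets
of $N$ nodes, whose adjacency matrix is $X^j$;
\item the presence of the links of type $0$ depends only on $\alpha$; and
\item no node is an end of optional links of two different types.
\end{itemize}
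\end{definition}

At each node the fixed links take the first ports and the optional links
follow, each group ordered by the identifier at the other end.

Let $G^*$ be the graph with all optional links present, and $d^*$ its
distance. Given a node $o$, the \emph{observer}, we let the environment wake
each node $v$ in round
\[
w(v)=d^*(o,v).
\]
Since $w$ differs by at most 1 across a link, no message reaches $v$ earlier.
These are therefore the start times in every network of the family.

\begin{definition}\label{def:screen}
Let $F$ be a set of fixed links, and let $d^F$ be the distance, possibly
infinite, in $G^*-F$. The pair $(o,F)$ \emph{screens} the family for $T$
rounds if every node $p$ that is $o$ or an end of a link of $F$ can be given
an index $j(p)\in\{1,\dots,k\}$, with $j(o)=k$, such that:
\begin{enumerate}
\item[(S1)] $w(u)+1+d^F(v,p)+w(p)>T$ for every link $uv$ of type $j(p)$ in
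$G^*$, taken in either direction;
\item[(S2)] if $j(p)\ne k$, then $w(v)+d^*(v,p)+w(p)>T$ for every end $v$ of
a link of type $0$ in $G^*$.
\end{enumerate}
\end{definition}

Condition (S1) says that news of $X^{j(p)}$, unless it crosses $F$, reaches
$p$ too late to be passed on to the observer. Condition (S2) says that news of
the selector reaches $p$ too late by any route.

\begin{lemma}[simulation]\label{lem:sim}
Let $(o,F)$ screen a family for $T\ge1$ rounds. Suppose that, for an algorithm
of bandwidth $B$, some event determined by the state of $o$ after round $T$
has probability at least $2/3$ on $G(X,\alpha)$ when row $\alpha$ is covered,
and at most $1/3$ otherwise. Then the covered rows can be listed, with success
probability $2/3$, at cost
\[
O\big((|F|TB+kN\log N)\log N\big).
\]
If the algorithm is deterministic, they can be listed deterministically at
cost $O(|F|TB+kN\log N)$.
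\end{lemma}

\begin{proof}
Fix the random string. For each $j$, a player other than $j$ writes the row
and column sums of $X^j$, using $O(kN\log N)$ bits in all. Everyone now knows,
for every $\alpha$, all degrees and hence all initial states. Put
\[
\tau_j(v)=\min\{w(x)+1+d^F(y,v): xy\text{ a link of type }j\text{ in }G^*\},
\]
where links are taken in both directions. Call a message \emph{relevant} if it
is sent over a link of $F$, by a node $p$ in a round $t$ with $t-1+w(p)\le T$.
Silence counts as a message.

\smallskip\noindent
\emph{Claim.} Fix $\alpha$, and suppose that player $j$ knows the relevant
messages of rounds $1,\dots,t$ on $G(X,\alpha)$. Then this player can compute
the state after round $t$ of each node $v$ with $t+w(v)\le T$ and
$t<\tau_j(v)$.

\smallskip
We use induction on $t$. The case $t=0$ is clear. For $t>0$, the previous
state of $v$ is known by induction, and the action of the environment is
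fixed. Consider a link $uv$ of $G^*$, and note that
$t-1+w(u)\le t+w(v)\le T$. There are three cases.
\begin{enumerate}\itemsep0pt
\item The link is in $F$. The message from $u$ is then relevant, and so is
known.
\item The link has type $j$. Then $t<\tau_j(v)\le w(u)+1$, so $u$ sends
nothing in round $t$, whether or not the link is present.
\item Otherwise, player $j$ knows whether the link is present and which ports
it uses. Also $t-1<\tau_j(v)-1\le\tau_j(u)$. By induction the player knows the
previous state of $u$, and hence its message.
\end{enumerate}
This proves the claim.

The players now follow the execution on $G(X,1)$ round by round, writing all
its relevant messages. If a message of $p$ in round $t+1$ is relevant, then
$t+w(p)\le T$, and (S1) gives $t<\tau_{j(p)}(p)$. By the claim, player $j(p)$
can write it. This takes $O(|F|TB)$ bits.

Next we compare the executions on $G(X,\alpha)$ and $G(X,1)$. Let $\sigma(v)$
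be the minimum of $w(x)+d^*(x,v)$ over the ends $x$ of links of type 0. If
$t<\sigma(v)$, then after round $t$ the node $v$ is either asleep in both
executions, or has the same ports and the same state in both. Indeed, if $v$
is an end of a link of type 0, then $t<w(v)$. Any other $v$ has the same links
in both networks, and its neighbors $u$ satisfy $t-1<\sigma(u)$, so induction
on $t$ applies. By (S2), the relevant messages of the nodes $p$ with
$j(p)\ne k$ are therefore the same for all $\alpha$.

Player $k$ can now reconstruct, without communication, the relevant messages
on $G(X,\alpha)$ for every $\alpha$. In each round, those sent by nodes with
$j(p)\ne k$ are copied from the board. Those sent by nodes with $j(p)=k$ are
computed from the earlier rounds, by (S1) and the claim. As $j(o)=k$ and
$w(o)=0$, the claim also gives the state of $o$ after round $T$. Player $k$
writes $N$ bits, saying for which $\alpha$ the event occurs.

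For a deterministic algorithm these bits list the covered rows. For a
randomized one, repeat with $O(\log N)$ independent random strings and take
the majority for each $\alpha$. By the Chernoff bound each majority is wrong
with probability at most $1/(3N)$, and a union bound completes the proof.
\end{proof}

\subsection{The Networks}
\label{sec:networks}

Fix integers $D$ and $R$ with $3\le R<D<2R$. We construct a family with $k=R$.
It has two parts: \emph{lanes}, which hold the input, and a \emph{frame},
which fixes the diameter and whose size does not depend on $N$.

\paragraph{Lanes.}
The lane nodes are divided into \emph{classes}, each with a \emph{level}. The
class $A=\{a_1,\dots,a_N\}$ has level 0. The classes $Y=\{y_1,\dots,y_N\}$ and
$Z=\{z\}$ have level $R$. For $0\le j\le R$ and $1\le x\le R-1$ there is an
\emph{inner} class $L_{j,x}$ of level $x$, with nodes numbered $1,\dots,N$.
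Lane $j$ is the sequence $A,L_{j,1},\dots,L_{j,R-1}$, followed by $Y$ if
$j\ge1$ and by $Z$ if $j=0$.

In lane $j\ge1$, node $u$ of level $j-1$ is linked to node $v$ of level $j$
exactly when $X^j_{uv}=1$. These are the links of type $j$. In lane 0, only
node $\alpha$ of level $R-1$ is linked to $z$, by a link of type 0. All other
consecutive classes of a lane are joined by fixed links between nodes with the
same number. Figure~\ref{fig:lanes} shows the case $R=3$.

\begin{figure}[ht]
\[
\begin{array}{lccccccc}
\text{lane 0:}&A&\longleftrightarrow&L_{0,1}&\longleftrightarrow&L_{0,2}&
\overset{\alpha}{\longleftrightarrow}&Z\\
\text{lane 1:}&A&\overset{X^1}{\longleftrightarrow}&L_{1,1}&
\longleftrightarrow&L_{1,2}&\longleftrightarrow&Y\\
\text{lane 2:}&A&\longleftrightarrow&L_{2,1}&
\overset{X^2}{\longleftrightarrow}&L_{2,2}&\longleftrightarrow&Y\\
\text{lane 3:}&A&\longleftrightarrow&L_{3,1}&\longleftrightarrow&L_{3,2}&
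\overset{X^3}{\longleftrightarrow}&Y
\end{array}
\]
\caption{The lanes for $R=3$. The classes $A$ and $Y$ are shared, and
unlabeled arrows are perfect matchings.}
\label{fig:lanes}
\end{figure}

\paragraph{Frame.}
Take an alphabet consisting of $0$, one letter $P$ for each class $P\ne A$,
and $2D+1$ \emph{spare} letters. The nodes of the frame are the words of
length $D$. Two words are joined by a \emph{frame link} if they differ in
exactly one position. The frame has $D^{O(D)}$ nodes and links. A
\emph{spare word} is one spare letter repeated $D$ times. The observer $o$ is
one of the spare words.

Each class has a set of words, its \emph{gates}, and every node of the class
is linked to all of them:
\begin{itemize}\itemsep0pt
\item the gates of $A$ are the words that begin with $R-1$ zeros;
\item the gates of an inner class $P$ are the words that differ from $P^D$ in
at most one position;
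\item the gates of $Y$ are the words equal to $Y^D$ outside position $D$;
\item the gates of $Z$ are the words equal to $Z^D$ outside position $D-1$.
\end{itemize}
Counting positions gives the following distances within the frame.
\begin{enumerate}\itemsep0pt
\item[(G1)] Every word is within $R-1$ of a gate of $A$, and within $D-1$ of
a gate of any other class. For spare words these distances are exact.
\item[(G2)] The gate sets of two distinct classes other than $A$ are at
distance exactly $D-2$.
\item[(G3)] The gate set of $A$ is at distance $R-2$ from that of an inner
class, and at distance $R-1$ from those of $Y$ and $Z$.
\end{enumerate}
For (G2), each of the two gates has one free position, and these positions can
be chosen distinct. For (G3), the free positions of $Y$ and $Z$ are not among
the first $R-1$. In particular, no word is a gate of two classes.

\paragraph{Outline.}
Let $H$ be the graph obtained from $G^*$ by merging each class into a single
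node. It has one link of each type. A walk in any $G(X,\alpha)$, or in $G^*$,
maps to a walk of the same length in $H$. Lower bounds on distances can
therefore be proved in $H$. Put
\[
m(x)=\min\{D,R+x\}.
\]

\begin{lemma}\label{lem:outline}
Let $g$ be a spare word and $P$ a class of level $x$. In $H$:
\begin{enumerate}\itemsep0pt
\item[(a)] $d_H(g,P)\ge m(x)$, and $d_H(g,g')\ge D$ for every other spare
word $g'$;
\item[(b)] $d_H(A,P)\ge x$, and a walk of length at most $R$ from $A$ to $Y$
or $Z$ goes straight up one lane;
\item[(c)] a walk to $g$ that avoids $A$, and starts at a class or at a word
without the letter of $g$, has length at least $D$;
\item[(d)] a walk that avoids $A$, from a class of lane $0$ to a class of
another lane, has length at least $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the classes and the spare words \emph{terminals}. Cutting a walk between
terminals at every terminal leaves lane links and \emph{excursions} through
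the frame. By (G1)--(G3), an excursion between $A$ and another terminal has
length at least $R$, and at least $R+1$ if that terminal is $Y$ or $Z$. An
excursion between distinct terminals other than $A$ has length at least $D$.

For (a), give the value 0 to $g$, the value $D$ to the other spare words, and
the value $m(x)$ to each class of level $x$. Since $D-R\le R$, no lane link or
excursion changes the value by more than its length.

For (b), a lane link changes the level by one, and an excursion between
distinct terminals already has length at least $R\ge x$. A walk of length at
most $R$ from $A$ to $Y$ or $Z$ cannot contain such an excursion, since the
excursion would be the whole walk and would have length at least $R+1$. So the
walk consists of $R$ lane links, each going up one level.

For (c), a walk that visits no class must change all $D$ positions. Any other
walk takes one step from its last class to a gate, and at least $D-1$ more
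steps to $g$.

For (d), lane 0 meets the other lanes only at $A$. The walk must therefore
contain an excursion between distinct terminals other than $A$.
\end{proof}

\begin{lemma}\label{lem:radius}
The network $G(X,\alpha)$ has diameter $D$. Its radius is $R$ if row $\alpha$
is covered, and $R+1$ otherwise.
\end{lemma}

\begin{proof}
Two nodes of one class share a gate. Together with (G1)--(G3), this shows that
without using lane links each $a_u$ is within $R$ of every node outside
$Y\cup Z$, and within $R+1\le D$ of the nodes of $Y\cup Z$. It also shows that
all other pairs are within $D$, again without lane links. Two spare words are
at distance at least $D$, so the diameter is $D$.

Let $v\notin A$, and take a spare word $g$ whose letter, if $v$ is a word,
does not occur in $v$. By Lemma~\ref{lem:outline}(a,c), a path from $v$ to $g$
has length at least $R+1$ if it visits $A$, and at least $D$ otherwise. Hence
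$\ecc(v)\ge R+1$.

Finally, $R\le\ecc(a_u)\le R+1$, the lower bound coming from a spare word. By
Lemma~\ref{lem:outline}(b), $d(a_u,z)\le R$ exactly when $u=\alpha$, and
$d(a_u,y_v)\le R$ exactly when $X^j_{uv}=1$ for some $j$. So $\ecc(a_u)=R$
exactly when $u=\alpha$ and row $\alpha$ is covered.
\end{proof}

The next lemma is the reason for placing one matrix at each level: a class of
level $x$ hears too late from a matrix near level $R-x$ of another lane. Write
$h(v)=d_H(o,v)$, and let $d'$ be the distance in $H$ without its frame links.

\begin{lemma}[timing]\label{lem:timing}
Every word $p$ can be given an index $j(p)\in\{1,\dots,R\}$, with $j(o)=R$,
such that:
\begin{enumerate}
\item[(i)] $h(u)+1+d'(v,p)+h(p)\ge D+2R$, where $uv$ is the link of type
$j(p)$ in $H$, taken in either direction;
\item[(ii)] if $j(p)\ne R$, then $h(v)+d_H(v,p)+h(p)\ge D+2R$ for both ends
$v$ of the link of type $0$.
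\end{enumerate}
\end{lemma}

\begin{proof}
A word that is not a gate, such as $o$, is isolated once the frame links are
removed. Give it the index $R$.

Now let $p$ be a gate of a class $P$ of level $x$. Then $h(p)\ge m(x)-1$, and
$d'(v,p)=d'(v,P)+1$ for every class $v$. Let $\theta_j(P)$ be the minimum of
$h(u)+1+d'(v,P)$ over the two directions of the link $uv$ of type $j$. For (i)
it suffices to find $j$ with
\begin{equation}\label{eq:goal}
\theta_j(P)+m(x)\ge D+2R.
\end{equation}

Suppose that $P$ is not an inner class of lane $j$. The link of type $j$ joins
levels $j-1$ and $j$, and a walk from it to $P$ without frame links must visit
$A$ or $Y$. Using Lemma~\ref{lem:outline}(a), we get
\[
\theta_j(P)\ge\min\big\{\,m(j)+j+x,\ \ m(j-1)+(R-j+1)+(R-x)\,\big\}.
\]
The first term is for crossing the link downwards and continuing through $A$.
The second is for crossing it upwards and continuing through $Y$. Crossing it
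in the opposite direction is never shorter, because
$m(j-1)\le m(j)\le m(j-1)+1$.

If $j\in\{R-x,R-x+1\}$, both terms are at least $m(R-x)+R$. Moreover,
\[
m(R-x)+m(x)\ge D+R.
\]
Indeed, if one summand is $D$, the other is at least $R$, and otherwise the
sum is $3R$. Hence~\eqref{eq:goal} holds for such a $j$.

We therefore take $j=R$ for $A$, and $j=1$ for $Y$. For an inner class of a
lane $j_0\ge1$, both $R-x$ and $R-x+1$ lie in $\{1,\dots,R\}$, and we take one
that differs from $j_0$. For the classes of lane 0 other than $A$ we take
$j=R$. Without frame links these are reached only through $A$, so
$\theta_R(P)\ge\theta_R(A)$. As $m(x)\ge m(0)$, \eqref{eq:goal} holds for them
too.

For (ii), let $j(p)\ne R$. Then $P$ is not in lane 0 and $x\ge1$, so
$h(p)\ge m(1)-1=R$. The class $v$ has level at least $R-1$, so
$h(v)\ge m(R-1)=D$. It remains to show that $d_H(v,p)\ge R$. A walk from $v$
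to $p$ through $A$ has length at least $(R-1)+1$, by
Lemma~\ref{lem:outline}(b). A walk that avoids $A$ can be extended by one link
to $P$, so by Lemma~\ref{lem:outline}(d) it has length at least $D-1\ge R$.
\end{proof}

\subsection{The Exact Bound}

\begin{theorem}[radius lower bound]\label{thm:exact}
There is an absolute constant $c$ with the following property. Let $R\le D$,
$4\le D\le2R-2$ and $n\ge D^{cD}$. If an algorithm of bandwidth $B$ computes
the radius of $(n,D,R)$-networks in $T^*(D,R)-1$ rounds, then
\[
B\ge\frac{n^{3/2}}{D^{cD}\log n}.
\]
If the algorithm is deterministic, then $B\ge n^2/D^{cD}$.
\end{theorem}

\begin{proof}
Put $R'=\min\{R,D-1\}$ and $T=D+2R'-1$. Then $3\le R'<D<2R'$, and we use the
family with parameters $D$ and $R'$. It has $(R'^2+1)N+1$ lane nodes and
$D^{O(D)}$ words. Choose the largest $N$ for which the total is at most $n$.
For large $c$ we have $N\ge n/(2D^2)$. To reach exactly $n$ nodes, add to an
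inner class some nodes linked only to its gates. This affects none of the
proofs above.

Let $F$ be the set of frame links. Distances in $G^*$ and in $G^*-F$ are at
least the corresponding values of $d_H$ and $d'$. By Lemma~\ref{lem:timing},
$(o,F)$ screens the family for $T$ rounds.

By Lemma~\ref{lem:radius}, an event as required in Lemma~\ref{lem:sim} is
``$o$ has output $R$'' if $R<D$, and ``$o$ has not output $R$'' if
$R=D=R'+1$. Comparing that lemma with Corollary~\ref{cor:rows}, for $k=R'<D$,
gives
\[
\Omega\!\left(\frac{N^{3/2}}{D2^D}\right)\le
D^{O(D)}B\log n+O(DN\log^2N).
\]
For large $c$ the last term is at most half of the left side, and the first
claim follows. For a deterministic algorithm the comparison reads
$\Omega(N^2/4^D)\le D^{O(D)}B+O(DN\log N)$, which gives the second.
\end{proof}

If $D=o(\log n/\log\log n)$, then $D^{cD}=n^{o(1)}$. Together with
Corollary~\ref{cor:upper}, this settles the number of rounds.

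\begin{corollary}
There is a constant $C$ such that the following holds. Fix $\varepsilon>0$,
and let $R\le D$, $4\le D\le2R-2$ and $D=o(\log n/\log\log n)$. For large $n$
and $Cn\log n\le B\le n^{3/2-\varepsilon}$, computing the radius of
$(n,D,R)$-networks takes exactly $D+2\min\{R,D-1\}$ rounds, with or without
randomness.
\end{corollary}

\subsection{Larger Diameters}

The frame grows exponentially with $D$. To reach polynomial diameters we keep
a frame of constant size and stretch its links, at a small relative loss in
the number of rounds.

\begin{theorem}\label{thm:large}
For all integers $D_0,R_0$ with $3\le R_0<D_0<2R_0$ there is a $\gamma>0$ with
the following property. Let $\lambda\ge2$ be an integer, $D=\lambda(D_0+2)$,
$R=\lambda(R_0+1)$ and $n\ge\lambda/\gamma$. If an algorithm of bandwidth $B$
computes the radius of $(n,D,R)$-networks in $D+2R-6\lambda$ rounds, then
$B\ge\gamma n^{3/2}/(\lambda^{5/2}\log n)$.
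\end{theorem}

\begin{proof}
Implied constants may depend on $D_0$. Start from the family of
Section~\ref{sec:networks} with parameters $D_0$ and $R_0$, and call its nodes
\emph{original}. Make three changes.
\begin{itemize}\itemsep0pt
\item Replace each fixed link by a path of $\lambda$ links.
\item For each type, give every node on the lower side of the optional links
a private path of $\lambda-1$ links, its \emph{stub}, and move its optional
links to the far end of the stub.
\item Attach a path of $\lambda$ links, a \emph{tail}, to every spare word and
to every node of $Y\cup Z$.
\end{itemize}
There are now $\Theta(\lambda N)$ nodes. Choose $N=\Theta(n/\lambda)$, and
reach exactly $n$ nodes by attaching leaves to one node of an inner class.

A simple path between original nodes splits into stretched links, each of
length $\lambda$, and \emph{hops} of length 2, which join two nodes of one
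class through the end of a stub. The stretched links form a walk in $H$. So
distances between original nodes are at least $\lambda d_H$, and at least
$\lambda d'$ if the stretched frame links are not used.

\emph{Diameter.} Original nodes are within $\lambda D_0$ of each other, and
every node is within $\lambda$ of an original one. The tails of two spare
words end at distance at least $\lambda(D_0+2)$. Hence the diameter is $D$.

\emph{Radius.} Let $v\notin A$. At most two words can be the first original
node of a path starting at $v$. Choose a spare word $g$ whose letter occurs in
neither. A path from $v$ to $g$ has length at least $\lambda R_0+1$ if it
visits $A$, and at least $\lambda D_0$ otherwise, by
Lemma~\ref{lem:outline}(a,c). As $v$ is not on the tail of $g$, we get
$\ecc(v)>R$.

A node $a_u$ is within $\lambda R_0$ of all original nodes outside $Y\cup Z$,
and no original link has both ends in $Y\cup Z$. So $a_u$ is within $R$ of
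every node, except possibly on the tails of $Y\cup Z$. It is at distance
exactly $R$ from the end of the tail of a spare word. By
Lemma~\ref{lem:outline}(b), a path of length at most $\lambda R_0$ from $a_u$
to $Y\cup Z$ has $R_0$ stretched links and no hop, and goes straight up a
lane. As in Lemma~\ref{lem:radius}, the radius is therefore $R$ if row
$\alpha$ is covered, and larger otherwise.

\emph{Timing.} Let $F$ consist of the first and last links of every stretched
frame link, so that $|F|=O(1)$. Put
$T=\lambda(D_0+2R_0-2)=D+2R-6\lambda$. An end of a link of $F$ that is not a
word cannot reach an optional link in $G^*-F$, and we give it the index $R_0$.
Words keep their indices from Lemma~\ref{lem:timing}. Only one end of each
optional link has been moved, and it has moved along $\lambda-1$ links outside
$F$. Hence the left side of (S1) is at least
\[
\lambda(D_0+2R_0-1)+1-(\lambda-1)=T+2,
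\]
and the left side of (S2) is at least
$\lambda(D_0+2R_0)-2(\lambda-1)=T+2$. So $(o,F)$ screens the family for $T$
rounds.

Apply Lemma~\ref{lem:sim} to the event ``$o$ has output $R$''. With
Corollary~\ref{cor:rows} this gives
$N^{3/2}=O(\lambda B\log n+N\log^2N)$. For small $\gamma$, $N$ is large enough
for the last term to be absorbed, and the claim follows from
$N=\Theta(n/\lambda)$.
\end{proof}

The loss $6\lambda$ is at most a fraction $2/R_0$ of $D+2R$. For large $R_0$,
the ratio $(D_0+2)/(R_0+1)$ can be brought close to any number in $[1,2]$.

\begin{corollary}\label{cor:large}
Fix $\varepsilon,\eta>0$ and $\rho\in[1,2]$. There are integers $D_1,R_1$ with
$|D_1/R_1-\rho|\le\eta$ such that the following holds for bandwidth
$O(n\log n)$ and large $n$. For every integer
$2\le\lambda\le n^{1/5-\varepsilon}$, with $D=\lambda D_1$ and
$R=\lambda R_1$, every randomized algorithm needs more than $(1-\eta)(D+2R)$
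rounds to compute the radius of $(n,D,R)$-networks.
\end{corollary}

\section{Related Work}
\label{sec:related}

The closest work is~\cite{ABC}, from which we take the model, the flooding of
identifiers and Lemma~\ref{lem:quiet}. That paper credits the counting of
quiet rounds to Peleg~\cite{Peleg}. For $4\le D\le2R-2$, we improve its radius
bound by $D$ rounds when $R<D$ and by $D+2$ rounds when $R=D$. Korach, Rotem
and Santoro~\cite{KRS} had earlier studied finding a center from a
distinguished initiator. We know of no published lower bound for the radius
above the $2D+2$ rounds that unrestricted messages allow, at bandwidth
$n\log n$ or more.

Most later work assumes messages of $O(\log n)$ bits. There, $O(n)$ rounds
suffice for all distances~\cite{HW,PRT}. Nearly linear time is necessary for
the diameter, by Frischknecht, Holzer and Wattenhofer~\cite{FHW}, and for the
radius, by Abboud, Censor-Hillel and Khoury~\cite{ACK}. These proofs use two
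players separated by a cut. Our encoding of elements as pairs of nodes that
lack a short path follows~\cite{FHW}. The view of the radius as asking whether
some candidate covers all targets is that of Abboud, Vassilevska Williams and
Wang~\cite{AVW}.

Simulations in which wide routes are too long and short routes are too narrow
are familiar from Das Sarma et al.~\cite{DasSarma}. Drucker, Kuhn and
Oshman~\cite{DKO} applied number-on-the-forehead disjointness to triangle
detection in the broadcast congested clique. Their unconditional bound is for
deterministic algorithms, the randomized bound for disjointness being too weak
for that reduction. Our selector deals with the same obstacle for the radius.
The underlying idea, that messages sent before a query is known must answer
every query, is standard for one-way and simultaneous protocols; see Babai,
G\'al, Kimmel and Lokam~\cite{BGKL}. The communication bounds themselves are
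those of~\cite{Sherstov,RY}.

\section{Conclusions}
\label{sec:concl}

For $4\le D\le2R-2$, the radius can be computed in $D+2\min\{R,D-1\}$ rounds
by flooding identifiers and one pair of numbers. In large networks of small
diameter this is exactly optimal. It stays optimal if nodes are given shared
randomness, unbounded memory, the values of $n$ and $D$, and messages of
$n^{3/2-\varepsilon}$ bits. Taking $R=D$, it follows that on such networks the
joint computation of eccentricity, diameter and radius takes between $3D-2$
and $3D+1$ rounds in the worst case.

Our bounds leave open whether randomness helps at bandwidths between $n^{3/2}$
and $n^2$. They also give no randomized lower bound for the diameter alone,
since the selector relies on the radius being a minimum over candidates.

\end{document}
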